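# A Short Convergence Proof for Decentralized Electric Vehicle Charging with Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem of Gan, Topcu, and Low that their decentralized protocol for electric vehicle (EV) charging converges to the set of optimal charging profiles. The hypotheses are theirs: feasible charging requests, a strictly convex cost with Lipschitz derivative, bounded delays and update intervals, and any step size in their range. We number the EV updates one by one and derive an inequality that compares the current profile with an arbitrary feasible one. Comparison with the preceding profile shows that the updates vanish. Comparison with an optimal profile then shows that the cost tends to its minimum. This treats the synchronous and asynchronous protocols together. A third comparison shows that, with the other hypotheses retained, each EV only needs to update infinitely often.

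**Index Terms**—Asynchronous computation, electric vehicle charging, gradient projection, valley-filling.

## NOTATION

The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean. Scalar functions act on vectors entrywise.

| Symbol | Meaning |
|---|---|
| $t,\ n$ | One of $T$ time slots, one of $N$ EVs |
| $D$ | Base load |
| $r,\ R_r$ | Profile $(r_1,\dots,r_N)$ and its aggregate $\sum_n r_n$ |
| $\mathcal F,\ \mathcal O$ | Feasible profiles, optimal profiles |
| $P(r)$ | Price at profile $r$ |
| $r^k,\ p^k$ | Profile and control signal in iteration $k$ |
| $x^i$ | Profile after $i$ individual EV updates |

## I. INTRODUCTION

A utility company can flatten its load by steering EV charging toward hours of low demand. In the protocol of Gan, Topcu, and Low [1], it does so by announcing prices, to which each EV responds by solving a small local problem. The main result of [1] is that this process approaches the optimal charging profiles, both with synchronous computation (Theorems 3 and 4) and with boundedly asynchronous computation (Theorem 5).

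The protocol is a gradient projection method with delays, and three lines of work bear on its analysis. The first, going back to [2], [3, Sec. 7.5], and [4], sums a descent estimate to show that the updates vanish, and then studies limit points or projection residuals. References [1], [5], and [6] follow this plan. The second absorbs the delays into a Lyapunov function of several past iterates [7], [8]. The third treats convex problems without delays, and pairs a descent estimate with a separately derived bound on the optimality gap [9].

This paper makes three contributions. First, it obtains both descent and optimality from one inequality, which follows in two lines from convexity and the optimality conditions of the EVs. Second, it replaces the number of EVs and the three sources of delay by a single count $M$, which bounds the number of updates that a control signal can miss. Both step-size conditions of [1] then read $\gamma\beta M<1$, where $\gamma$ is the step size and $\beta$ is the Lipschitz constant of the marginal cost. Third, under the same condition and with delays still bounded, it removes the bound on the time between updates of an EV. The individual techniques are classical, and the simplification lies in how few of them are needed.

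Section II states the problem, and Section III records the one property of optimal profiles that we use. Section IV proves the convergence theorem. Section V credits the ingredients and compares the proof with earlier ones. Section VI gives two extensions, on which the main proof does not depend.

## II. PROBLEM FORMULATION

EV $n$ has rate limits $\bar r_n\in\mathbb R^T$ and a charging requirement $E_n$. Its feasible set

$$\mathcal F_n:=\Big\{r_n\in\mathbb R^T:\ 0\le r_n(t)\le \bar r_n(t)\text{ for all }t,\ \ \sum_t r_n(t)=E_n\Big\}$$

is compact and convex, and is assumed nonempty. Put $\mathcal F:=\mathcal F_1\times\dots\times\mathcal F_N$. The cost of a profile $r$ is

$$L(r):=\sum_{t=1}^T U\big(D(t)+R_r(t)\big),\tag{1}$$

where $U:\mathbb R\to\mathbb R$ is strictly convex and $U'$ is Lipschitz with constant $\beta>0$.

*Definition 1:* A profile is *optimal* if it minimizes $L$ over $\mathcal F$. The set of optimal profiles is $\mathcal O$, and the minimum is $L^{\rm opt}$.

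For a step size $\gamma>0$, define the price

$$P(r):=\gamma\,U'(D+R_r).\tag{2}$$

Convexity of $U$ and the Lipschitz condition give, for all profiles $x$ and $z$,

$$\gamma\big(L(x)-L(z)\big)\le\sum_n\langle P(x),\,x_n-z_n\rangle,\tag{3}$$

$$\|P(x)-P(z)\|\le\gamma\beta\,\|R_x-R_z\|.\tag{4}$$

## III. OPTIMAL CHARGING PROFILES

**Property 1:** The set $\mathcal O$ is nonempty, and its members share one aggregate $R^{\rm opt}$, hence one price $p^{\rm opt}$. If $y^k\in\mathcal F$ and $L(y^k)\to L^{\rm opt}$, then $\operatorname{dist}(y^k,\mathcal O)\to0$ and $R_{y^k}\to R^{\rm opt}$.

*Proof:* The continuous function $L$ attains its minimum on the compact set $\mathcal F$. If two minimizers had different aggregates, their midpoint would cost less, by strict convexity. Finally, the sequence $y^k$ lies in a compact set and has all its limit points in $\mathcal O$, which gives both limits. ∎

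## IV. CONVERGENCE OF THE DECENTRALIZED ALGORITHM

### A. The Algorithm

Start from $r^0=0$. In iteration $k=0,1,\dots$, the utility holds a control signal $p^k$, and some of the EVs update. An EV $n$ that updates with a signal $q$ sets

$$r_n^{k+1}:=\operatorname*{argmin}_{y\in\mathcal F_n}\ \langle q,y\rangle+\tfrac12\|y-r_n^k\|^2.\tag{5}$$

The other EVs keep their profiles. Reference [1] considers two versions.

- **Algorithm ODC (synchronous).** Every EV updates in every iteration, with $q=p^k=P(r^k)$.
- **Algorithm AODC (asynchronous).** Each EV updates at least once in any $d$ consecutive iterations, with $q=p^{k-a_n(k)}$. The utility sets $p^k=P\big(r_1^{k-b_1(k)},\dots,r_N^{k-b_N(k)}\big)$ at $k=0$ and at least once every $d$ iterations afterwards, and otherwise keeps its signal. All delays $a_n(k),b_n(k)$ lie in $\{0,\dots,d\}$, and a negative iteration index is read as $0$.

We use only the following features, for some integers $\tau\ge0$ and $M,d\ge1$.

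- **A1.** The signal $p^k$, and every signal used in iteration $k$, has the form $P(r_1^{l_1},\dots,r_N^{l_N})$ with $\max\{0,k-\tau\}\le l_n\le k$ for all $n$.
- **A2.** Any $\tau+1$ consecutive iterations contain at most $M$ EV updates in total.
- **A3.** Each EV updates at least once in any $d$ consecutive iterations.

### B. The Comparison Inequality

Number the individual EV updates $i=1,2,\dots$ in order of iteration, breaking ties by EV index. Update $i$ uses a signal $q^i$ and adds a vector $\delta^i\in\mathbb R^T$ to the profile of one EV. Put $s_i:=\|\delta^i\|$, with $s_i:=0$ for $i\le0$.

Let $x^i$ be the profile after the first $i$ updates, so that $R_{x^i}=\delta^1+\dots+\delta^i$. Each $r^k$ equals some $x^i$, with $i\to\infty$ as $k\to\infty$. Fix $i_0$ such that every EV appears among the first $i_0$ updates. Then $x^i\in\mathcal F$ for $i\ge i_0$.

**Lemma 1:** Under A1 and A2, for $i\ge j\ge1$,

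$$\|P(x^i)-q^j\|\le\gamma\beta\,(s_{j-M+1}+\dots+s_i).\tag{6}$$

*Proof:* Let update $j$ occur in iteration $k$. By A1, the aggregate from which $q^j$ was computed is $\delta^1+\dots+\delta^j$ with some terms deleted, all from iterations $k-\tau,\dots,k$. By A2, the deleted terms are among the last $M$. Now apply (4) and the triangle inequality. ∎

**Lemma 2:** Let $i\ge i_0$, and let $j(n)\le i$ be the latest update of EV $n$ among the first $i$. For every $z\in\mathcal F$,

$$\gamma\big(L(x^i)-L(z)\big)\le\sum_n\big\langle P(x^i)-q^{j(n)}-\delta^{j(n)},\ x_n^i-z_n\big\rangle.\tag{7}$$

*Proof:* The vector $x^i_n$ is the minimizer in (5) at update $j(n)$, so its first-order optimality condition gives

$$\big\langle q^{j(n)}+\delta^{j(n)},\ x_n^i-z_n\big\rangle\le0.\tag{8}$$

Subtract these nonpositive terms from the right side of (3). ∎

In economic terms, (8) says that each EV always holds a cheapest profile for a private price $q^{j(n)}+\delta^{j(n)}$. Inequality (7) bounds the excess cost by the errors in these private prices.

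### C. The Convergence Theorem

**Theorem 1:** In the setting of Section II, assume A1–A3 and $0<\gamma<1/(\beta M)$. Then, as $k\to\infty$,

$$\operatorname{dist}(r^k,\mathcal O)\to0,\qquad R_{r^k}\to R^{\rm opt},\qquad p^k\to p^{\rm opt},\qquad \|r_n^{k+1}-r_n^k\|\to0\ \text{ for all }n.$$

*Proof:* *Step 1: take $z=x^{i-1}$ in (7), for $i>i_0$.* Only the EV that made update $i$ contributes. By (6),

$$\gamma\big(L(x^i)-L(x^{i-1})\big)\le\langle P(x^i)-q^i-\delta^i,\ \delta^i\rangle\le-s_i^2+\gamma\beta\sum_{m=0}^{M-1}s_is_{i-m}.\tag{9}$$

For each $m\ge0$, the Cauchy–Schwarz inequality gives $\sum_{i\le I}s_is_{i-m}\le\sum_{i\le I}s_i^2$. Summing (9) over $i_0<i\le I$ therefore yields

$$(1-\gamma\beta M)\sum_{i\le I}s_i^2\le\gamma\big(L(x^{i_0})-L^{\rm opt}\big)+\sum_{i\le i_0}s_i^2.$$

The right side does not depend on $I$. Hence $\sum_i s_i^2<\infty$ and $s_i\to0$, which is the fourth claim.

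*Step 2: take $z\in\mathcal O$ in (7).* By A3, $i-j(n)\le N(d+1)$. Thus (6) and $s_i\to0$ give

$$P(x^i)-q^{j(n)}-\delta^{j(n)}\to0\quad\text{as }i\to\infty,\ \text{ for every }n.\tag{10}$$

Since $\mathcal F$ is bounded, (7) gives $L(x^i)\to L^{\rm opt}$. Property 1 now gives the first two claims, and so $P(r^k)\to p^{\rm opt}$. Since the updates vanish, A1 and (4) give $p^k-P(r^k)\to0$, and the third claim follows. ∎

**Corollary 1 ([1, Theorems 3–5]):** In the setting of Section II, the four conclusions of Theorem 1 hold for Algorithm ODC if $0<\gamma<1/(N\beta)$, and for Algorithm AODC if $0<\gamma<1/\big(N\beta(3d+1)\big)$.

*Proof:* For ODC, take $\tau=0$, $M=N$, and $d=1$. For AODC, the delay in reporting a profile, the time for which the utility keeps a signal, and the delay in receiving that signal are each at most $d$. Take $\tau=3d$ and $M=N(3d+1)$. ∎

*Remark 1:* Only updates that actually occur count toward $M$. If each EV in AODC updates periodically with period $d$, then A2 holds with $\tau=3d$ and $M=4N$. In that case $0<\gamma<1/(4N\beta)$ suffices, however large $d$ is.

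## V. COMPARISON WITH EARLIER PROOFS

**Sources of the ingredients:** Counting one block update per clock tick is standard in asynchronous coordinate descent [7], [8]. Absorbing delay errors into a sum of squared steps is the classical device of [2], [3]. Step 1 is a one-update-at-a-time form of its use in [1, Lemma 3], which also applies convexity at the new profile. Retaining the optimality condition from a block's latest update appears in [5, proof of Theorem 6] and in [9]. In particular, (7) with optimal $z$ is a delayed version of the estimate behind [9, Lemma 3.2]. Leaving $z$ free lets that estimate supply the descent step as well.

**The original proof:** In [1], a chain of estimates over EVs and three nested delays first shows that the updates vanish. Optimality is then proved by contradiction. That argument builds a spaced subsequence, follows its limit through a window of iterations, and uses continuity of the update map. It ends by invoking the equivalence of stationarity and optimality, which comes from the separate synchronous analysis. Here (6) and (9) replace the chain of estimates, and the substitution $z\in\mathcal O$ replaces the entire contradiction argument with its prerequisites. Limit points occur only in Property 1, which does not involve the algorithm.

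**Later proofs:** The closest later analyses known to us are [5]–[8]. They allow nonconvex costs, which accounts for part of their length.

| Proof | Vanishing updates | Optimality or stationarity |
|---|---|---|
| [5] | Quadratic upper bound, a bound on local copies, and Cauchy–Schwarz across blocks | Subgradient bounds for active and idle blocks, then limit points |
| [6] | Integral expansion, then sums over pairs of blocks and their delays | Projection residuals, nonexpansiveness, and an assumed error bound |
| [7], [8] | Lyapunov function with weighted past steps | Cluster points [7], or gradient bounds without constraints [8] |
| Here | (7) with $z=x^{i-1}$, then one sum | (7) with $z\in\mathcal O$ |

As stated, [5] and [6] evaluate each gradient at the current value of the agent's own block, which AODC does not guarantee. The shortest route to Corollary 1 that we can assemble from this literature removes that restriction from [6, Theorem 1] and adds delays to [9, Lemma 3.2]. It still requires two separately derived estimates, a quadratic expansion of the cost, and the rearrangement of sums over pairs of EVs and their delays. Section IV needs none of these.

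## VI. EXTENSIONS

### A. The Endpoint of the Step-Size Range

Remark 3 of [1] allows $\gamma=1/(N\beta)$ in ODC when $U''$ is bounded away from zero. A small change to Step 1 covers this case without that assumption.

**Corollary 2:** Theorem 1 remains true if its step-size condition is replaced by $0<\gamma<1/\big(\beta(M-\frac12)\big)$.

*Proof:* In the proof of Lemma 1, the term $\delta^j$ is always among those deleted. Hence $\|P(x^{i-1})-q^i\|\le\gamma\beta\sum_{m=1}^{M-1}s_{i-m}$. The Lipschitz condition gives $U(b)-U(a)\le U'(a)(b-a)+\frac\beta2(b-a)^2$, and (8) gives $\langle q^i,\delta^i\rangle\le-s_i^2$ for $i>i_0$. Therefore

$$\gamma\big(L(x^i)-L(x^{i-1})\big)\le\langle P(x^{i-1}),\delta^i\rangle+\tfrac{\gamma\beta}2s_i^2\le-s_i^2+\gamma\beta\Big(\tfrac12s_i^2+\sum_{m=1}^{M-1}s_is_{i-m}\Big).$$

Use this in place of (9). The sum in Step 1 then has $M-\frac12$ in place of $M$, and the rest is unchanged. ∎

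We do not claim that this range is the largest possible.

### B. Unbounded Time Between Updates

An EV may be out of contact for longer and longer periods. Update orders of this kind are called free-steering in the literature on relaxation methods [10]. A third choice of $z$ handles them, provided that the signals actually used remain recent.

**Theorem 2:** In the setting of Section II, assume A1, A2, and $0<\gamma<1/(\beta M)$. If every EV updates infinitely often, then the four conclusions of Theorem 1 hold.

*Proof:* The bound in A3 was used only to obtain (10), so it suffices to prove (10). By Step 1, $\sum_i s_i^2<\infty$. By (9), the positive parts of the increments of $L(x^i)$ are then summable. Since $L(x^i)$ is bounded below, it converges.

A convex function $U$ on $\mathbb R$ with $\beta$-Lipschitz derivative satisfies [11, Theorem 2.1.5]

$$U(a)-U(b)+\frac{\big(U'(a)-U'(b)\big)^2}{2\beta}\le U'(a)(a-b)\qquad\text{for all }a,b.$$

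Using this instead of plain convexity in (3), we may add the term $\|P(x^i)-P(z)\|^2/(2\gamma\beta)$ to the left side of (7).

For each $i\ge i_0$, arrange $j(1),\dots,j(N)$ in decreasing order as $i=j_1>\dots>j_N$. Each $j_m$ tends to infinity with $i$, because every EV updates infinitely often. Put

$$e_m^i:=P(x^i)-q^{j_m}-\delta^{j_m}.$$

We prove by induction on $m$ that $e_m^i\to0$ for $m=1,\dots,N$, which is (10).

Assume that $e_h^i\to0$ for all $h<m$, a vacuous assumption when $m=1$. Take $z=x^{j_m}$, which is feasible for large $i$. The profiles $x^i$ and $z$ can differ only at the EVs that made updates $j_1,\dots,j_{m-1}$. The strengthened form of (7) thus gives

$$\frac{\|P(x^i)-P(x^{j_m})\|^2}{2\gamma\beta}\le\gamma\big(L(x^{j_m})-L(x^i)\big)+\operatorname{diam}(\mathcal F)\sum_{h<m}\|e_h^i\|.$$

The right side tends to zero, so $P(x^i)-P(x^{j_m})\to0$. Also $P(x^{j_m})-q^{j_m}-\delta^{j_m}\to0$, by (6) and $s_i\to0$. Adding the two limits gives $e_m^i\to0$. ∎

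## VII. CONCLUSIONS

The synchronous and asynchronous convergence theorems of Gan, Topcu, and Low follow, with their original hypotheses and step sizes, from a count of missed updates and two substitutions into one comparison inequality. A third substitution, into a sharpened form of that inequality, shows that under bounded delays the EVs may pause for arbitrarily long finite periods.

## REFERENCES

Result numbers for [5]–[9] refer to the arXiv versions.

[1] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, pp. 940–951, 2013.

[2] J. N. Tsitsiklis and D. P. Bertsekas, "Distributed asynchronous optimal routing in data networks," *IEEE Trans. Autom. Control*, vol. 31, no. 4, pp. 325–332, 1986.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

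[4] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, no. 4, pp. 603–619, 1991.

[5] Y. Zhou, Y. Yu, W. Dai, Y. Liang, and E. P. Xing, "Distributed proximal gradient algorithm for partially asynchronous computer clusters," arXiv:1704.03540, 2017.

[6] M. Ubl and M. T. Hale, "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307, 2022.

[7] D. Davis, "The asynchronous PALM algorithm for nonsmooth nonconvex problems," arXiv:1604.00526, 2016.

[8] T. Sun, R. Hannah, and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[9] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," arXiv:1310.6957, 2013.

[10] K. C. Kiwiel, "Free-steering relaxation methods for problems with strictly convex costs and linear constraints," IIASA Working Paper WP-94-089, 1994.

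[11] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
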